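# A short proof of Q-linear convergence for the Optimized Choice of Parameters Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimized Choice of Parameters Method of Santos, Villas-Bôas, Oliveira and Perin is an infeasible interior-point method for linear programming. At each iteration it minimizes a merit function over the steps that stay in a wide neighborhood of the central path. We give a short, self-contained proof of its convergence theorem. Assume that the problem is solvable, that the neighborhood has parameters $\beta=1$ and $0<\gamma\le 1/3$ and contains the initial point, and that this point satisfies the authors' assumption involving the data size $\varsigma$. Then each iteration multiplies the merit function by at most $1-\gamma/(128\varsigma^8n^2)$. This implies the original bound, which has $n^4$ in place of $n^2$. The usual estimates of scaled search directions are replaced by one inequality between four real numbers, summed over the coordinates.

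## 1 Introduction

The convergence theory of infeasible primal-dual interior-point methods dates from the early nineties. Kojima, Megiddo and Mizuno [3] proved global convergence, Zhang [12] and Mizuno [6] obtained polynomial bounds, and Kojima [2] isolated the basic lemmas. Wright [10, ch. 6] gives the textbook account.

Santos, Villas-Bôas, Oliveira and Perin [9] applied this theory to their Optimized Choice of Parameters Method (OCPM), a relative of Mehrotra's predictor-corrector method [5]. OCPM selects the steplength $\alpha$, the centering parameter $\mu$ and the corrector weight $\omega$ by minimizing a merit function $\varphi$. Under an assumption on the initial point, their main result [9, Theorem 3] is that $\varphi_{k+1}\le(1-\hat\delta/n^4)\varphi_k$, with $\hat\delta\in(0,1)$ independent of $n$.

They observe that it suffices to exhibit one good step with $\omega=0$. Such a step follows the ordinary Newton direction, so the simplest earlier route to their theorem that we know is to adapt Wright's analysis. That analysis has three stages:

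1. Bound the norm of the iterate.
2. Shift the Newton direction by a multiple of the difference between the initial point and a solution, and rescale it by a diagonal matrix. Apply the Pythagorean theorem, undo the shift, and bound the scaled norm of each resulting term by stage 1.
3. Derive a steplength restriction from each neighborhood condition.

The first two stages remain in use in recent work, for instance in Iida and Yamashita [1] and Lee and Yun [4].

In this work we avoid estimating the iterate or the direction in any norm. We look instead at the *endpoint* of the full Newton step. It satisfies the linear equations, so it can be compared directly with a solution $(x^*,y^*,z^*)$. Summing a scalar inequality (Lemma 2) then bounds its complementarity products, and this replaces all of stage 2. The sum involves the solution only through $x^Tz^*+z^Tx^*$, so a bound on this one number replaces stage 1. All the neighborhood conditions then follow from the fact that one vector has its entries in a fixed interval. Under the hypotheses of [9], we obtain their theorem with $n^2$ in place of $n^4$. The order $n^2$ is the classical one for this neighborhood [10, 12], and our contribution is the proof.

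Several ingredients are borrowed. The comparison with a step having $\omega=0$ comes from [9]. The auxiliary point in Lemma 1 is the standard one [6], [10, Lemma 6.3]. Estimates of $x^Tz^*+z^Tx^*$ occur in the work of Potra and Sheng [8]. Measuring a solution against a multiple of the initial point is also customary; see Yang and Yamashita [11]. Lemma 3 is an infeasible counterpart of the product estimate of Mizuno, Todd and Ye [7], which also treats positive and negative products separately. The sign argument in Lemma 4 is folklore. We have not seen Lemma 2, or its use in Lemma 3, elsewhere. No result of these works is used in the proofs.

We write $uv$ for the componentwise product of two vectors, $e$ for the vector of ones, $U=\operatorname{diag}(u)$, and $\|\cdot\|$ for the 2-norm. Inequalities between vectors are componentwise. A caret marks a candidate for the next iterate.

Section 2 recalls the method, Section 3 contains the proof, and Section 4 comments on the constants.

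## 2 Optimized Choice of Parameters Method framework

Consider the primal-dual pair

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}, \tag{P-D}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. For $w=(x,y,z)$, define the residual, the average gap and the merit function by

$$
r(w):=(Ax-b,\ A^Ty+z-c),\qquad \bar\rho(w):=\frac{x^Tz}{n},\qquad \varphi(w):=\frac{\|r(w)\|_1}{m+n}+\bar\rho(w).
$$

This is the merit function of [9], since the sign adjustments made there do not affect the 1-norm. We assume throughout that (P-D) has an optimal solution $w^*$, that is,

$$
r(w^*)=0,\qquad (x^*,z^*)\ge0,\qquad x^*z^*=0 .
$$

### 2.1 Search directions

At a point with $(x,z)>0$, the method computes three directions from

$$
J\Delta w^{\rm af}=-(r(w),\,xz),\qquad J\Delta w^{\mu}=(0,0,e),\qquad J\Delta w^{\omega}=(0,0,-\Delta x^{\rm af}\Delta z^{\rm af}), \tag{1}
$$

where $J$ is the nonsingular matrix

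$$
J=\begin{bmatrix}A&0&0\\0&A^T&I\\Z&0&X\end{bmatrix}.
$$

The *trial points* are

$$
\hat w(\alpha,\mu,\omega):=w+\alpha(\Delta w^{\rm af}+\mu\Delta w^\mu+\omega\Delta w^\omega),\qquad \alpha\in[0,1],\quad \mu,\omega\ge0 .
$$

By (1), each of them satisfies $r(\hat w)=(1-\alpha)r(w)$.

### 2.2 The optimization subproblem

Fix an initial point $w^0$ with $(x^0,z^0)>0$, and a number $\gamma$ such that

$$
0<\gamma\le\tfrac13,\qquad x^0z^0\ge\gamma\bar\rho(w^0)e. \tag{2}
$$

The convergence theorem of [9] uses the wide neighborhood with $\beta=1$ and the smaller range $\gamma\le1/10$. We record the residual level $\nu$ along with the point. Thus the neighborhood $\mathcal N$ consists of the pairs $(w,\nu)$ with $0\le\nu\le1$ and $r(w)=\nu\, r(w^0)$ such that

$$
\text{(a) } (x,z)>0,\qquad \text{(b) } xz\ge\gamma\bar\rho(w)e,\qquad \text{(c) } \nu\bar\rho(w^0)\le\bar\rho(w). \tag{3}
$$

By (2), we have $(w^0,1)\in\mathcal N$.

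**Algorithm 1 (OCPM).** Set $\nu_0=1$. For $k=0,1,\dots$:

1. Compute the directions (1) at $w^k$.
2. Choose $(\alpha_k,\mu_k,\omega_k)$ to minimize $\varphi(\hat w(\alpha,\mu,\omega))$ subject to $\big(\hat w(\alpha,\mu,\omega),(1-\alpha)\nu_k\big)\in\mathcal N$.
3. Set $w^{k+1}=\hat w(\alpha_k,\mu_k,\omega_k)$ and $\nu_{k+1}=(1-\alpha_k)\nu_k$.

We write $\varphi_k:=\varphi(w^k)$.

*Remark 1.* Conditions (3b) and (3c) are the constraints $g_C^i\ge0$ and $h_C\ge0$ of subproblem (19) in [9], where (3a) is assigned to a ratio test. The convergence analysis there takes the minimizer itself as the next iterate and as a member of the neighborhood. Algorithm 1 makes this convention explicit. Neither analysis concerns a variant that shortens the minimizing step afterwards.

## 3 Convergence results

### 3.1 Technical results

**An assumption about the initial point.** Define the *cross gap*

$$
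\chi(w):=x^Tz^*+z^Tx^* .
$$

Let $\lambda$ be the least number $\lambda\ge1$ with $(x^*,z^*)\le\lambda(x^0,z^0)$, and put

$$
\kappa:=\lambda\left(2+\frac{\chi(w^0)}{(x^0)^Tz^0}\right)\ge2. \tag{4}
$$

The rate will be expressed in terms of $\kappa$, which is finite for every positive initial point. The hypothesis of [9], restated next, serves only to bound it.

**Assumption 1.** *Let $\varsigma$ be the largest absolute value of an entry of $A$, $b$ or $c$. The optimal solution $w^*$ can be chosen so that*

$$
\left(2+\frac{\chi(w^0)}{(x^0)^Tz^0}\right)\theta<\varsigma^4,\qquad\text{where}\quad \theta:=\frac{\|(x^0,z^0)-(x^*,z^*)\|}{\min_i\{x^0_i,z^0_i\}} .
$$

**Proposition 1.** *Under Assumption 1, $\kappa<2\varsigma^4$.*

*Proof.* One of $x_1^*,z_1^*$ is zero, so $\theta\ge1$. Hence $(x^*,z^*)\le(1+\theta)(x^0,z^0)\le2\theta(x^0,z^0)$, and $\lambda\le2\theta$. □

We use the following orthogonality relation twice. If $r(w)=r(\tilde w)$, then $A(x-\tilde x)=0$ and $z-\tilde z=-A^T(y-\tilde y)$, so

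$$
(x-\tilde x)^T(z-\tilde z)=0. \tag{5}
$$

**Lemma 1.** *If $(w,\nu)\in\mathcal N$, then $\chi(w)\le\kappa\,x^Tz$.*

*Proof.* The point $\tilde w:=\nu w^0+(1-\nu)w^*$ has the same residual as $w$, and $(x^*,z^*)\le\lambda(\tilde x,\tilde z)$. Therefore, by (5),

$$
\chi(w)\le\lambda(x^T\tilde z+z^T\tilde x)=\lambda(x^Tz+\tilde x^T\tilde z).
$$

Moreover,

$$
\tilde x^T\tilde z=\nu^2(x^0)^Tz^0+\nu(1-\nu)\chi(w^0)\le\nu\big((x^0)^Tz^0+\chi(w^0)\big).
$$

Substituting $\nu\le x^Tz/(x^0)^Tz^0$, which is (3c), gives the claim. □

The next inequality takes the place of the direction estimates.

**Lemma 2.** *Let $p,q,s,t$ be real numbers with $p+q\ge0$, $s,t\ge0$ and $st=0$. Then*

$$
|pq|+2(p-s)(q-t)\le(p+q)^2+(s+t)^2 .
$$

*Proof.* The left side equals $|pq|+2pq-2pt-2qs$. If $p,q\ge0$, it is at most $3pq\le(p+q)^2$. Otherwise, by symmetry, $p<0$ and $q\ge-p$. It then equals $pq-2pt-2qs\le-p^2-2pt\le t^2$. □

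In the next two lemmas we fix $(w,\nu)\in\mathcal N$ and write

$$
\bar\rho:=\bar\rho(w),\qquad \mu:=\bar\rho/2,\qquad w':=w+\Delta w^{\rm af}+\mu\Delta w^\mu .
$$

The point $w'$ is the endpoint of the full Newton step, and $(x',z')$ may have negative entries. All we need to know about it is that, by (1),

$$
r(w')=0,\qquad zx'+xz'=xz+\mu e. \tag{6}
$$

**Lemma 3.** *The point $w'$ satisfies*

$$
\sum_{i=1}^n|x_i'z_i'|\le\Big(\frac94+\kappa^2\Big)\frac{n^2\bar\rho}{\gamma}.
$$

*Proof.* Apply Lemma 2 with

$$
p=z_ix_i',\qquad q=x_iz_i',\qquad s=z_ix_i^*,\qquad t=x_iz_i^*,
$$

noting that $p+q=x_iz_i+\mu>0$ by (6). Dividing by $x_iz_i\ge\gamma\bar\rho$ gives

$$
|x_i'z_i'|+2(x_i'-x_i^*)(z_i'-z_i^*)\le\frac{(x_iz_i+\mu)^2+(z_ix_i^*+x_iz_i^*)^2}{\gamma\bar\rho}.
$$

Now sum over $i$. The second term on the left sums to zero by (5), because $r(w')=r(w^*)$. On the right, a sum of squares of nonnegative numbers is at most the square of their sum. Hence

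$$
\sum_{i=1}^n|x_i'z_i'|\le\frac{(3n\bar\rho/2)^2+\chi(w)^2}{\gamma\bar\rho},
$$

and $\chi(w)\le\kappa n\bar\rho$ by Lemma 1. □

### 3.2 OCPM complexity and convergence results

We now exhibit the comparison step. Set

$$
\tilde\alpha:=\frac{\gamma}{8\kappa^2n^2}<1 .
$$

**Lemma 4.** *For $0<\alpha\le\tilde\alpha$, the trial point $\hat w:=\hat w(\alpha,\bar\rho/2,0)$ satisfies*

$$
(\hat w,(1-\alpha)\nu)\in\mathcal N\qquad\text{and}\qquad\varphi(\hat w)\le(1-\alpha/4)\,\varphi(w).
$$

*Proof.* Since $\hat w=(1-\alpha)w+\alpha w'$, relation (6) gives

$$
\hat x\hat z=(1-\alpha)xz+\alpha v,\qquad\text{where}\quad v:=\mu e+\alpha(x'z'-\mu e).
$$

By Lemma 3 and $\kappa^2\ge4$, we have $|x_i'z_i'-\mu|\le2\kappa^2n^2\bar\rho/\gamma$. Thus $|v_i-\bar\rho/2|\le\bar\rho/4$, so every entry of $v$ lies in $[\bar\rho/4,\,3\bar\rho/4]$. Averaging yields

$$
(1-\alpha)\bar\rho\le\bar\rho(\hat w)\le(1-\alpha/4)\bar\rho. \tag{7}
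$$

The lower bound in (7) gives (3c) at level $(1-\alpha)\nu$. The upper bound, together with $r(\hat w)=(1-\alpha)r(w)$, gives the decrease of $\varphi$. Condition (3b) holds because $\gamma\le1/3$:

$$
\hat x_i\hat z_i\ge(1-\alpha)\gamma\bar\rho+\alpha\bar\rho/4\ge\gamma(1-\alpha/4)\bar\rho\ge\gamma\bar\rho(\hat w).
$$

In particular $\hat x_i\hat z_i>0$, so $\hat x_i$ and $\hat z_i$ have the same sign. That sign is positive, since $z_i\hat x_i+x_i\hat z_i=(2-\alpha)x_iz_i+\alpha\mu>0$ by (6). This is (3a). □

**Theorem 1 (Convergence of Algorithm 1).** *Suppose that (P-D) has an optimal solution, that $(x^0,z^0)>0$, and that $\gamma$ satisfies (2). Then every sequence generated by Algorithm 1 satisfies*

$$
\varphi_{k+1}\le\Big(1-\frac{\gamma}{32\kappa^2n^2}\Big)\varphi_k\qquad\text{for all }k. \tag{8}
$$

*If Assumption 1 also holds, then*

$$
\varphi_{k+1}\le\Big(1-\frac{\hat\delta}{n^2}\Big)\varphi_k\le\Big(1-\frac{\hat\delta}{n^4}\Big)\varphi_k,\qquad\text{where}\quad\hat\delta:=\frac{\gamma}{128\,\varsigma^8}\in(0,1). \tag{9}
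$$

*Proof.* Every $(w^k,\nu_k)$ belongs to $\mathcal N$ by construction. By Lemma 4, the triple $(\tilde\alpha,\bar\rho(w^k)/2,0)$ is feasible in step 2 and has merit at most $(1-\tilde\alpha/4)\varphi_k$. The minimizer does at least as well, which is (8). Under Assumption 1, Proposition 1 gives $2\le\kappa<2\varsigma^4$, and (9) follows. □

Inequality (9) contains Theorem 3 of [9]. The complexity bound, Theorem 4 of [9], follows with the better exponent as well.

**Theorem 2 (Complexity of Algorithm 1).** *Suppose that the hypotheses of Theorem 1 hold, including Assumption 1, and let $0<\varepsilon<\varphi_0$. Then $\varphi_k\le\varepsilon$ whenever*

$$
k\ge\frac{128\,\varsigma^8}{\gamma}\,n^2\ln\frac{\varphi_0}{\varepsilon}.
$$

*Without Assumption 1, the same holds with $32\kappa^2$ in place of $128\varsigma^8$.*

*Proof.* Iterate (9) or (8), and use $1-t\le\exp(-t)$. □

Since $\|r(w^k)\|\le(m+n)\varphi_k$ and $(x^k)^Tz^k\le n\varphi_k$, the residuals and the gap tend to zero R-linearly.

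*Remark 2.* The proof uses step 2 only through the comparison with the triple of Lemma 4. Both theorems therefore hold for any rule that accepts a trial point in $\mathcal N$ whose merit is no larger than that of this triple. Such a point always exists, even if the minimum in step 2 is not attained. Lemma 4 covers every $\alpha\le\tilde\alpha$, so one may also require the whole segment from $w^k$ to the trial point to stay in the neighborhood.

## 4 Final remarks

The shorter proof does not weaken the explicit rate for $n\ge2$. The constant in [9, Eq. (61)] is at most $\eta(1-\eta)\gamma/(8\varsigma^8)\le\gamma/(32\varsigma^8)$, where $\eta\in(0,1)$ is the centering fraction used there. The relative decrease guaranteed in [9] is thus at most $\gamma/(32\varsigma^8n^4)$, whereas (9) guarantees $\gamma/(128\varsigma^8n^2)$.

The form (8) is more informative than (9) about the role of the dimension. For each $i$, one of $x_i^*,z_i^*$ vanishes, so $\theta\ge\sqrt n$. Assumption 1 therefore forces $n<\varsigma^8/4$. The constant $\kappa$ imposes no such restriction. For example, if $(x^0,z^0)\ge(x^*,z^*)$, then $\lambda=1$ and $\chi(w^0)\le(x^0)^Tz^0$, so $\kappa\le3$ in every dimension.
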